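# Vectorial Phase Retrieval of Large Gaussian Images Attains a Size-Independent Cramér–Rao Bound at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two complex $N\times N$ images with independent Gaussian pixels and known support are observed through the four spectra of vectorial phase retrieval. The spectra are sampled on a $4N\times4N$ grid, with Gaussian background noise of level $\sigma$. We prove that the least possible mean squared error is $(\Gamma+o(1))\sigma^2$ as $\sigma\to0$, uniformly over all $N$ above a fixed power of $1/\sigma$. Here $\Gamma$ is the Cramér–Rao constant of the limiting Fisher information, and we prove that it is finite. In this regime, losing the phases multiplies the error by a bounded factor, however large the images are. The estimator combines local posterior samples, multiscale synchronization and one linear solve.

**Index Terms**—Cramér–Rao bound, double-blind holography, group synchronization, 2-D phase retrieval, stability to noise.

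## I. INTRODUCTION AND MAIN RESULTS

A diffraction pattern records the modulus of a Fourier transform and discards its phase. Holography restores the phase with a known reference. Raz, Dudovich and Nadler [1] showed that an unknown reference can serve as well: two compactly supported, spectrally independent signals are determined by their own spectra and two interference spectra. They called this *vectorial phase retrieval* (VPR). They left open its stability to noise, its Cramér–Rao bound and its breakdown point, and they proposed extending it to images.

We study these questions for images. The difficulty is size, since in an experiment the noise level is fixed and the number of pixels is huge. A slowly varying spectral phase barely violates the support constraint, so the linearized problem has very small eigenvalues. The Cramér–Rao bound could therefore diverge with the size. Even if it stays finite, the same eigenvalues amplify the terms that linearization neglects, so the bound could be unattainable.

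*1) Main Results:* For the Gaussian model of Section II, neither failure occurs.

1. *A finite Cramér–Rao constant.* The spectrum of the linearized information operator has a limit $\nu$, with $\nu([0,\lambda])\le C_\gamma\lambda^{2-\gamma}$ for every $\gamma>0$. Hence $\Gamma=\frac12\int\lambda^{-1}d\nu$ is finite (Theorem 1).
2. *The exact error.* The minimum mean squared error is $(\Gamma+o(1))\sigma^2$ as $\sigma\to0$, uniformly over $N\ge\sigma^{-C_*}$, for an absolute constant $C_*$ (Theorem 2). There is no upper limit on $N$, and the lower bound covers biased estimators.
3. *No breakdown at small fixed noise.* Consequently, for every sufficiently small fixed $\sigma$, the error stays below $2\Gamma\sigma^2$ as $N\to\infty$.

*2) Related Works:* The imaging form of VPR is known as double-blind Fourier holography [2], and its noise response has been studied experimentally [3]. Jaganathan and Hassibi [4] proved noise-free recovery by semidefinite programming in one and two dimensions. Closest to our question, Flamant et al. [5] derived a Cramér–Rao bound for 1-D signals of a given length and compared algorithms with it numerically; see also [6]. These works do not control the error as the size grows at fixed noise. For a single pattern, Elser and Eisebitt [7] studied a noise-driven uniqueness transition, and Barnett et al. [8] analyzed sources of ill-conditioning.

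Abbe et al. [9] proved that noisy nearest-neighbor phase differences cannot synchronize an infinite planar grid. Their multiscale scheme for signs is a model for ours. We avoid their obstruction because the sharp edge of the support compares large blocks more accurately than small ones. Multichannel autofocus [10] uses an edge in a related way.

We also borrow the $\bar\partial$ correction of [11], Campanato's iteration of polynomial approximations, and the Nishimori principle that a posterior sample has the law of the truth.

Section II defines the model and Section III treats the Fisher information. Section IV constructs a pilot estimate, and Section V proves the main theorem. The longer proofs are in the appendices.

## II. PROBLEM SETUP

*Notations:* We write $\langle a,b\rangle=\sum a_m\bar b_m$ and $a\wedge b=a_1b_2-a_2b_1$. The $L^q$ norm of a random variable is $\|\cdot\|_q$.

A *block of size* $\ell$ is a lattice rectangle with sides in $[\ell/2,2\ell]$. Degrees of polynomials are counted in each variable separately. We use the Markov and Nikolskii inequalities freely. For polylogarithmic degree, they show that the maximum on a block, and $\ell$ times the gradient, exceed the root mean square by at most a polylogarithmic factor. All cutoffs are of Gevrey class 2, so their Fourier transforms decay like $e^{-c\sqrt{|\xi|}}$.

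*1) Spectral Measurements:* Let $n=4N$, $\alpha=\pi/4$ and $\Omega=\{0,\dots,n-1\}^2$. The pixels lie in $X^2$, where
$$X=\{2\pi(k-\tfrac{N-1}2)/n:0\le k<N\}\subset(-\alpha,\alpha).$$
Let $f=(f_1,f_2)$ have independent $\mathcal{CN}(0,\frac12)$ entries, and set
$$F(\omega)=N^{-1}\sum_{x\in X^2}f(x)e^{-ix\cdot\omega},\qquad \omega=(s,t).$$
Let $\mathcal H$ be the real Euclidean space of spectra on $\Omega$ of all image pairs supported in $X^2$. For any $\mathbb C^2$-valued field $H$, put $H_3=H_1+H_2$ and $H_4=H_1+iH_2$. The data are
$$y_m(\omega)=|\tilde F_m(\omega)|,\qquad \tilde F_m=F_m+\sigma\eta_m,\qquad 1\le m\le4,\ \omega\in\Omega,$$
where the $\eta_m(\omega)$ are independent $\mathcal{CN}(0,1)$. This is the background-noise model of [1]. We write $U=(\tilde F_1,\tilde F_2)$. All fields extend to $\mathbb Z^2$ with period $n$, up to the sign $(-1)^{N-1}$.

The covariance of $F$ is a bounded operator, with
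$$\mathbb E\langle F(\omega),F(\omega')\rangle=K(s-s')K(t-t'),\qquad K(u)=\frac{\sin\alpha u}{N\sin(\pi u/n)}.$$
In particular, distinct rows whose indices are congruent modulo 4 are independent.

*2) Trivial Ambiguities:* A global phase cannot be observed, so we define
$$\mathrm{MMSE}(N,\sigma)=\inf_{\hat f}\ \mathbb E\min_{|c|=1}N^{-2}\|c\hat f-f\|^2 .$$
The zero estimator has error 1. By Parseval's identity, $N^{-2}\|f\|^2=\operatorname{avg}_\Omega|F|^2$.

The law of the model has two symmetries:

- **(S1)** multiplication of all fields by a constant phase;
- **(S2)** the map $(F_1,F_2,F_3,F_4)\mapsto(\bar F_2,\bar F_1,\bar F_3,i\bar F_4)$, applied also to the noise.

## III. THE FISHER INFORMATION

The derivative of the four moduli is the map on $\mathcal H$ given by
$$(A_FH)_m=\Re\big(\overline{\operatorname{sgn}F_m}\,H_m\big).$$
The law of $y_m$ depends only on $|F_m|$. By data processing, the Fisher information is therefore at most $2\sigma^{-2}A_F^*A_F$, which is also its leading term at low noise. Let $\nu_N$ be $n^{-2}$ times the expected eigenvalue counting measure of $A_F^*A_F$.

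**Theorem 1:** *The measures $\nu_N$ converge weakly to a measure $\nu$. For every $\gamma>0$,*
$$\nu_N([0,\lambda])\le C_\gamma\lambda^{2-\gamma}\qquad(N^{-1/2}\le\lambda\le1).$$
*Hence $\Gamma:=\frac12\int\lambda^{-1}d\nu(\lambda)$ lies in $(0,\infty)$.*

The four intensities determine the matrix $FF^*$. Its variation $HF^*+FH^*$ has squared Frobenius norm $2|F\wedge H|^2+4(\Re\langle H,F\rangle)^2$. Thus, at each frequency,
$$|F\wedge H|+|\Re\langle H,F\rangle|\le C|F|\,|A_FH|. \tag{1}$$

The uniqueness proof in [1] uses coprimality to deduce from $F\wedge H=0$ that $H$ is a multiple of $F$. We need a local, quantitative version. For a block $Q$ of size $\ell$ and a small absolute $c>0$, put
$$[Y]_Q=\sum_{\omega\in\mathbb Z^2}|Y(\omega)|\,e^{-c\sqrt{\operatorname{dist}(\omega,Q)/\ell}}.$$

**Lemma 1:** *There is an absolute constant $A$ with the following property. For every $\beta$ and every block $Q$ of size $2\le\ell\le\sqrt N$, with probability at least $1-C_\beta\ell^{-\beta}$, we have $|F(\omega)|\le\ell+\operatorname{dist}(\omega,Q)$ everywhere, and every $H\in\mathcal H$ admits a complex polynomial $p$ of degree $\lceil\log^2\ell\rceil$ with*
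$$\max_Q|H-pF|\le C_\beta\big(\ell^A[F\wedge H]_Q+\ell^{-\beta}[H]_Q\big).$$

It is essential that $A$ does not depend on $\beta$. Both results are proved in Appendix I.

## IV. VECTORIAL PHASE RETRIEVAL IN THE PRESENCE OF NOISE

### A. Scales and Decoupling

Fix a large absolute constant $C_1$, and then a small absolute constant $b>0$. Assume that $\sigma$ is small and $N\ge\sigma^{-C_*}$, where $C_*$ is chosen last. Put
$$M=\lceil\sigma^{-b/C_1}\rceil,\qquad \ell_j=\ell_0M^j,$$
with $\ell_0\in[\sigma^{-b},M\sigma^{-b})$ chosen so that some $\ell_j$ equals $n$. Level-$j$ intervals have endpoints $\lfloor k\ell_j\rfloor$, and level-$j$ blocks are their products.

Set $D=\lceil\log^4(1/\sigma)\rceil$, $\Lambda=\log^{30}(1/\sigma)$ and $r=\lceil10/b\rceil$. Let $B^+$ be the concentric enlargement of an interval or block $B$ by the factor $\Lambda^{r+2}$.

We use the following conventions.

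- $x\lesssim y$ means $x\le C_\gamma\sigma^{-\gamma}y$ for every $\gamma>0$, uniformly in $N$.
- $Y\prec y$ means $\|Y\|_q\lesssim y$ for every fixed $q$. Such bounds survive products and maxima over polynomially many variables.
- *Negligible* means $\prec\sigma^\beta$ for every $\beta$.
- Exponents in $M^C$ are absolute. Taking $C_1$ large makes every such factor smaller than $\ell_0^{1/100}$.

Random choices made for a block use an independent Gaussian seed attached to one of its points.

**Lemma 2:** *Let $I_1,\dots,I_m$ be distinct intervals of one level. Let $h_k$ be Hilbert-valued functions of the $\tilde F$ variables and seeds in the strip with $s\in I_k^+$. Uniformly in the level and in $m$, for fixed $q\ge2$,*
$$\Big\|\sum(h_k-\mathbb Eh_k)\Big\|_q\lesssim\Big(\sum\|h_k-\mathbb Eh_k\|_q^2\Big)^{1/2}, \tag{2}$$
$$\Big\|\sum h_k\Big\|_8\lesssim m^{1/8}\max\|h_k\|_8+m\max\|h_k\|_4. \tag{3}$$
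*The same holds with $s$ and $t$ exchanged.*

The proof is in Appendix II.

### B. Comparing Adjacent Blocks

For a scalar function $a$, put $(Za)(t)=\sum_sZ(s,t)a(s,t)$. Let $\langle\cdot,\cdot\rangle_J$ and $|\cdot|_J$ be the inner product and norm averaged over $t\in J$. If $a,a'$ are deterministic and have norm at most 1 on each row, then
$$\mathbb E|Fa|_J^2\le C,\qquad\big\|\langle Fa,Fa'\rangle_J-\mathbb E\langle Fa,Fa'\rangle_J\big\|_q\le C_q|J|^{-1/2}. \tag{4}$$
Indeed, this Gaussian quadratic form has Hilbert–Schmidt norm $O(|J|^{-1/2})$. The same holds with $U$ or $\eta$ in either slot. For random $a,a'$ in a fixed space of dimension $k$, expansion in an Auerbach basis gives (4) with a loss of $k^C$. The expectation is then computed as if $a,a'$ were deterministic.

For adjacent blocks $I\times J$ and $I'\times J$, define
$$S(Z,Z')=\operatorname*{avg}_{s\in I,\,s'\in I',\,t\in J}\ \varkappa(s-s')\,\langle Z(s,t),Z'(s',t)\rangle,$$
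where $\varkappa(u)=2N\sin(\alpha u)\sin(\pi u/n)$. Vertical neighbors are treated in the same way. This statistic contrasts the last pixel inside the support with the first pixel outside it. Its kernel has rank at most four, and
$$|\varkappa(u)|\le2\alpha|u|,\qquad \varkappa(u)K(u)=1-\cos2\alpha u. \tag{5}$$
So $S(U,U)-1\prec\ell^{-1/2}$ for blocks of size $\ell$.

### C. Relative Phases of Posterior Samples

A *copy* is a random element with the law of $(F,\eta)$. We denote copies by $U,U',\dots$. Two copies are *matched* on a set if their data agree there. A *replica* on a set is drawn from the posterior given the data on that set, so it is a copy matched there with the truth.

A *small lift* of a phase is a real representative with oscillation less than 1. For matched copies we define $\theta_j=\theta_j[U,U']$ as follows.

- On a level-0 block $Q$, take a small lift of $\arg(\tilde F_3'/\tilde F_3)$ on $Q_*=\{\omega\in Q:y_3(\omega)\ge1/\ell_0\}$. Let $\theta_0$ be its least-squares polynomial fit of degree $D$.
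- On a level-$j$ block, add multiples of $2\pi$ on its sub-blocks to obtain a small lift of $\theta_{j-1}$. Let $\theta_j$ be the orthogonal projection of this lift onto polynomials of degree $D$. Put $\delta_j=\theta_{j-1}-\theta_j$.

If a lift or a unique fit does not exist, these quantities are undefined. The fits are linear and depend only on the common data. Hence, whenever all three terms are defined,
$$\theta_j[U,U'']=\theta_j[U,U']+\theta_j[U',U'']\pmod{2\pi}. \tag{6}$$

Draw a replica $U^B$ on $B^+$ for each block $B$. On blocks of level 0 and of level $j$, respectively, put
$$Z_0[U]=e^{-i\theta_0[U,U^B]}U^B,\qquad Z_j[U]=e^{i\delta_j[U,U^B]}Z_{j-1}[U].$$
In undefined cases use $Z_0=U$ or $\delta_j=0$. If two matched copies use the same replicas, (6) gives
$$Z_j[U']=e^{i\theta_j[U,U']}Z_j[U]. \tag{7}$$

This identity is the key to the proof. It replaces two copies by fields that differ *exactly* by a piecewise polynomial phase. Each field is a local function of its own copy, so Lemma 2 applies to its error.

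**Proposition 1:** *There is an absolute $A_1$ such that the following holds with $\sigma_1=\sigma\ell_0^{A_1}$. Fix $j$, a level-$j$ block $B$, and any two copies matched on $B^+$. Outside an event of negligible probability, $\theta_j$ is defined on $B$. Its oscillation is $\prec\ell_0^{-1/5}$, and on $B$,*
$$|U'-e^{i\theta_0}U|\prec\sigma_1/\ell_0,\qquad |\delta_j|\prec d_j:=\sigma_1M^{-j/8}+\sigma^{5/4}\quad(j\ge1).$$

The proof is in Appendix III.

### D. Synchronization and the Pilot Estimate

Proposition 1 reaches any fixed power of $1/\sigma$. In larger images, rare local failures do occur, and we need a procedure that tolerates them.

Choose a fixed $j_1$ with $\sigma_1M^{-j_1/8}\le\sigma^{1+b}$ and $M^{j_1}=\sigma^{-O(b)}$. For each level-$j_1$ block $Q$, draw a fresh replica $\check U^Q$ on $Q^+$. Put
$$V_Q=Z_{j_1}[\check U^Q],\qquad\vartheta_Q=\operatorname{avg}_Q\theta_{j_1}[U,\check U^Q].$$
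If $\vartheta_Q$ is undefined, draw it uniformly. The field $V_Q$ is computed from the data, whereas $\vartheta_Q$ is unknown.

**Proposition 2:** *One can compute unit numbers $\gamma_Q$ from the data with the following property. For some random unit number $c$, some fixed level, and every block $B$ of that level,*
$$\Big\|\bar c\operatorname*{avg}_{Q\subset B}\gamma_Qe^{i\vartheta_Q}-\beta_B\Big\|_4\lesssim\sigma^4,$$
*where $\beta_B\in[\frac12,1]$ is deterministic and the average is weighted by area.*

The proof is in Appendix IV. Together, the two propositions give a pilot estimate whose slowly varying phase error is below the noise level.

**Proposition 3:** *There is an estimator $G$ such that $H=\bar cG-F$ satisfies $\|H(\omega)\|_8\lesssim\sigma_1$ for all $\omega$. Moreover, for every level-$2j_1$ block $Q$ and every real polynomial $\Psi$ of degree $D$ with $|\Psi|\le1$ on $Q$,*
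$$\big\|\operatorname{avg}_Q\Psi\,\Im\langle H,F\rangle\big\|_2\lesssim\sigma^{1+b}. \tag{8}$$

*Proof:* For $B$ as in Proposition 2, take an ancestor at a fixed level that is at least $\sigma^{-2}$ times wider. Draw a replica $U'$ on the enlargement of this ancestor. By Proposition 1 and Markov's inequality for polynomials, $\theta_{j_1}[U,U']$ is constant on $B$ up to an error $\prec\sigma^{1+b}$. On $B$ define
$$G=\operatorname{sgn}\Big(\operatorname*{avg}_{Q\subset B}\gamma_Q\exp\big(i\operatorname{avg}_Q\theta_{j_1}[U',\check U^Q]\big)\Big)\,Z_{j_1}[U'],$$
reading undefined phases as zero.

A bounded variable of size $\sigma^4$ in $L^4$ has size $O(\sigma^{4/3})$ in $L^{12}$. So (6), (7) and Proposition 2 give
$$\|\bar cG(\omega)-Z_{j_1}[U](\omega)\|_8\lesssim\sigma^{1+b}.$$
Proposition 1 gives $|Z_{j_1}[U]-U|\prec\sigma_1$, which proves the first claim.

The variable $\Im\langle Z_{j_1}[U]-U,U\rangle$ is local at level $j_1$, and it is centered by (S2). By (2), its average against $\Psi$ is $\prec\sigma_1M^{-j_1/2}$. The noise $U-F$ contributes $\prec\sigma/\ell_{2j_1}+\sigma\sigma_1$. This proves (8). ∎

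## V. AN OPTIMAL ESTIMATOR

Put $\lambda=\sigma^{1/10}$ and define
$$\hat F=\arg\min_{Y\in\mathcal H}\ \|A_GY-y\|^2+\lambda\|Y-G\|^2. \tag{9}$$

**Theorem 2:** *For the model of Section II there is an absolute constant $C_*$ such that*
$$\lim_{\sigma\to0}\ \sup_{N\ge\sigma^{-C_*}}\left|\frac{\mathrm{MMSE}(N,\sigma)}{\sigma^2}-\Gamma\right|=0 .$$
*The estimator (9) has error $(\Gamma+o(1))\sigma^2$ uniformly in the same range.*

### A. Upper Bound

Write $|||Y|||^2=\mathbb E\operatorname{avg}_\Omega|Y|^2$. Rotating $G$ rotates $\hat F$, so we may take $c=1$. Set
$$R_G=(A_G^*A_G+\lambda)^{-1},\qquad \xi_m=\Re(\overline{\operatorname{sgn}F_m}\,\eta_m).$$
Given $F$, the entries of $\xi$ are independent $\mathcal N(0,\frac12)$. We have $y-A_GF=\sigma\xi+e$, where
$$|e_m|\le C(|H|+\sigma|\eta_m|)^{3/2}|F_m|^{-1/2}.$$
Hölder's inequality gives $|||e|||\lesssim\sigma_1^{3/2}$. With $P$ the projection onto $\mathcal H$,
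$$\hat F-F=\sigma R_GA_G^*\xi+R_GA_G^*e+h,\qquad h=\lambda R_GPH .$$
The middle term is $\lesssim\lambda^{-1/2}\sigma_1^{3/2}=o(\sigma)$.

*The noise term.* Let $Y=R_FA_F^*\xi$. Given $F$, this field is Gaussian with pointwise variance $O(1/\lambda)$. Also,
$$R_GA_G^*\xi-Y=R_G\big[(A_G-A_F)^*(\xi-A_FY)-A_G^*(A_G-A_F)Y\big].$$
Since $|\operatorname{sgn}G_m-\operatorname{sgn}F_m|^4\le C|H|/|F_m|$, the right side has norm $\lesssim\lambda^{-3/2}\sigma_1^{1/4}=o(1)$. By the uniform tail bound in Theorem 1,
$$|||Y|||^2\le\tfrac12\int\frac{d\nu_N(u)}{u+\lambda}=\Gamma+o(1).$$

*The bias term.* We have $\|A_Gh\|^2+\lambda\|h\|^2=\lambda\Re\langle h,H\rangle$. Hence $|||h|||\lesssim\sigma_1$ and $|||A_Gh|||\lesssim\sqrt\lambda\,\sigma_1$.

Let $\ell=\ell_{2j_1}=\sigma^{-O(b)}$. Call a block $Q$ of this level good if:

- the event of Lemma 1 holds, with a large $\beta$;
- the signs of $F_m$ and $G_m$ differ by at most $\sigma^{1/10}$ on $Q^+$;
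- $\|\phi F\|\ge\frac12\|\phi\|$ on $Q$ for all polynomials $\phi$ of degree $D$.

By Markov's inequality and concentration of Gaussian quadratic forms, a block is bad with probability at most $\sigma^{1/2}$. The part of $H$ on bad blocks therefore has norm $\lesssim\sigma^{1+b}$.

On good blocks, Lemma 1 and (1) give $h=i\phi F+h'$, with $\phi$ a real polynomial on each block and
$$|||h'|||\lesssim\ell^C\sigma^{1/20}\sigma_1 .$$
Here the second term of (1) absorbs the real part of the multiplier into $h'$. Expanding $\phi$ in an orthonormal basis and using (8), we obtain
$$|||h|||^2\le\mathbb E\operatorname{avg}\Re\langle h,H\rangle\lesssim\sigma^{1+b}|||h|||+\sigma_1|||h'|||.$$
For small $b$ this gives $|||h|||=o(\sigma)$, which proves the upper bound.

### B. Lower Bound

Now fix any $\lambda>0$. Reveal $G'=F+\tau\zeta$, where $\zeta$ is an independent standard Gaussian vector in $\mathcal H$. Choose $\tau$ so that the conditional covariance of $F$ is $\sigma^2/(2\lambda)$ times the identity.

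It suffices to consider estimators with $|||\hat F|||\le3$. Rotate such an estimator so that its inner product with $G'$ is positive. Compared with the best rotation, this adds at most $4\tau|\operatorname{avg}\langle\hat F,\zeta\rangle|$ to the error. The expectation of this excess is $O(\tau/n)=o(\sigma^2)$.

The van Trees inequality [15] bounds the error matrix below by the inverse of the sum of the prior information and the mean Fisher information. Applied conditionally on $G'$, it gives
$$\mathrm{MMSE}\ge\frac{\sigma^2}{2n^2}\,\mathbb E\operatorname{tr}\big(\mathbb E[A_F^*A_F\mid G']+\lambda\big)^{-1}-o(\sigma^2).$$
The conditional variance of each $\operatorname{sgn}F_m(\omega)$ tends to zero in mean, uniformly in $N$. Removing the conditional expectation therefore changes the normalized trace by $o(1)$. The lower limit of $\mathrm{MMSE}/\sigma^2$ is thus at least $\frac12\int(u+\lambda)^{-1}d\nu(u)$. Letting $\lambda\downarrow0$ completes the proof of Theorem 2. ∎

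## VI. SUMMARY AND DISCUSSION

Suppose the four noisy fields were observed together with their phases. Linear regression would then give error $(\frac3{56}+o(1))\sigma^2$. Theorem 2 shows that, for large Gaussian images at low noise, discarding every phase multiplies this error by the finite factor $56\Gamma/3$. This establishes stability, gives the exact Cramér–Rao asymptotics, and keeps the breakdown point away from zero.

We assumed Gaussian pixels, a known square support, fourfold oversampling on each axis, background noise and $N\ge\sigma^{-C_*}$. The noise levels that the proof requires are far below practical ones. We do not evaluate $\Gamma$, locate the breakdown point, or treat 1-D signals.

The estimator samples posteriors only on windows whose size is bounded in terms of $\sigma$ alone. We do not show that this sampling takes time polynomial in $1/\sigma$.

## APPENDIX I
## THE LINEARIZED PROBLEM

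*Proof of Lemma 1:* Center $Q$ at the origin. We may assume that $\ell$ is large. The growth bound on $F$ follows from a Gaussian union bound.

*Good rows.* Call row $t$ good if
$$\ell^{-10}\le|F(z,t)|e^{-\alpha|\Im z|}\le\ell\qquad\text{for all complex }|z|\le20\ell .$$
Each normalized component has variance between $c/\ell$ and 1. The upper bound fails with superpolynomially small probability, by the mean value inequality. The same argument bounds the derivative. A net of spacing $\ell^{-11}$ then shows that the lower bound fails with probability $O(\ell^{24}\ell^{-38})$.

Rows in one residue class modulo 4 are independent. So, outside an event of probability $C\ell^{-\beta}$, at most $k=k(\beta)$ rows with $|t|\le3\ell$ are bad. The same holds for columns.

*Division on a good row.* Put $v=\langle H,F\rangle/|F|^2$. Then
$$|H-vF|=\frac{|F\wedge H|}{|F|},\qquad|\bar\partial v|=\frac{|F\wedge\partial F|\,|F\wedge H|}{|F|^4}.$$
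The spectrum of $F\wedge H$ lies in $[-2\alpha,2\alpha]$, and $2\alpha<\pi$. Apply the sampling formula with a spectral cutoff of transition width $1/\ell$. On the disc it gives
$$|F\wedge H|\le Ce^{2\alpha|\Im z|}[F\wedge H]_Q,\qquad |H|\le Ce^{\alpha|\Im z|}[H]_Q .$$
Subtract from $v$ the Cauchy transform of $\bar\partial v$ over $|z|\le19\ell$. The result is holomorphic and lies within $C\ell^{32}[F\wedge H]_Q$ of $v$.

Truncate its Taylor series at degree $d=\lceil\log^2\ell\rceil$. On $|s|\le3\ell$, the function $v$ then agrees with a polynomial up to an error of the form stated in the lemma. Call such errors admissible. The same conclusion holds on good columns.

*Combining rows and columns.* Let $\Pi_s$ and $\Pi_t$ be the least-squares fits of degree $d$ on the good column indices and the good row indices. Their maximum norms are at most $d^C$, since only $k$ indices are missing. Put $p=\Pi_s\Pi_tv$. On every good row, $v$, $\Pi_sv$ and $p$ differ by admissible errors. So $H-pF$ is admissible there. Also $|p|\le\ell^C[H]_Q$ on $[-3\ell,3\ell]^2$.

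*Bad rows.* Fix $s$. Let $\varphi(t)$ be a cutoff supported in $|t|\le3\ell$ and equal to 1 on the rows of $Q$. Both $H$ and $F$ have spectrum in $[-\alpha,\alpha]$. Hence, for $x\in[\pi/2,\pi]$,
$$\Big|\sum_t\varphi(t)(H-pF)(s,t)e^{ixt}\Big|\le C_\beta\ell^{-\beta}[H]_Q .$$
The part of this sum over bad rows is therefore admissible.

Turán's lemma [12] states that, for $k$ distinct integers $t_j$,
$$\sum|c_j|\le C_k\max_{x\in[\pi/2,\pi]}\Big|\sum c_je^{it_jx}\Big| .$$
So $H-pF$ is admissible on the bad rows too. Only the constant depends on $k$. ∎

*Proof of Theorem 1:* The operator $A_F^*A_F$ is the compression by $P$ of a bounded operator that acts separately at each frequency. Replace $P$ by a Fejér mean of fixed order. The normalized Hilbert–Schmidt error tends to zero with the order, uniformly for large $N$. Each resulting moment depends on finitely many values of $F$, whose joint law converges. This proves weak convergence.

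For the tail bound, fix a small $\delta>0$ and a large $L\le\sqrt N$. Partition $\Omega$ into nested blocks of sizes $L$, $L^{1-2\delta}$ and $\ell=L^\delta$. Put $\kappa=L^{\delta-1}$. Let $P_\kappa^\perp$ project a row onto the spatial frequencies $|x|>\alpha+\kappa$.

*A multichannel estimate.* For $v$ supported in an interval of length $O(L)$, consider
$$\mathcal Q_t(v)=\|P_\kappa^\perp(vF_1(\cdot,t))\|^2+\kappa\|v\|^2 .$$
Its expectation is a Fourier multiplier $q(x)\asymp|x|+\kappa$.

The map $v\mapsto P_\kappa^\perp(vF_1(\cdot,t))$, precomposed with $q^{-1/2}$, is a Gaussian series $\sum g_xB_x$. Its variances satisfy
$$\Big\|\sum B_x^*B_x\Big\|\le1,\qquad\Big\|\sum B_xB_x^*\Big\|\le C\int_{-\pi}^\pi\frac{dx}{q(x)}\le C\log L .$$

We use two inequalities from [13], for matrices of dimension at most $m$.

- A Gaussian series with both variances at most $w$ has norm above $u$ with probability at most $2me^{-u^2/2w}$.
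- Suppose independent positive matrices have norm at most $R$ and means summing to the identity. Their sum is at least $\frac12$ of the identity, except with probability $me^{-1/8R}$.

Here $m\le L^2$. The first inequality lets us truncate at $\mathcal Q_t\le\sqrt\ell\,\mathbb E\mathcal Q_t$, with a superpolynomially small change in the mean.

Apply the second to functions $v(s,t)$ that are polynomials of degree $d$ in $t$ on an interval $J$ of length about $\ell$. Use only the independent rows $t\equiv0\pmod4$. Each row carries at most a fraction $d^C/\ell$ of the total mean, so $R\le d^C\ell^{-1/2}$. Outside an event of superpolynomially small probability, all such $v$ satisfy
$$\sum_{t\in J}\sum_{s\ne s'}\frac{|v(s,t)-v(s',t)|^2}{|s-s'|^2}\le C\sum_{t\in J}\mathcal Q_t(v). \tag{10}$$

*Counting eigenvalues.* Call an $L$-block bad if Lemma 1 fails in one of its $\ell$-blocks, or if (10) fails on one of its horizontal or vertical strips, tripled in length. With $\beta$ large, this has probability $O(L^{-10})$.

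On each $\ell$-block, let $pF$ be the projection of $H$ onto multiples of $F$ by polynomials of degree $d$. Then $p$ is linear in $H$. Require $H$ to vanish on bad blocks, and require $p$ to have mean zero on every block of size $L^{1-2\delta}$. These conditions have expected codimension $O(n^2L^{-2+4\delta})$.

For such $H$, Lemma 1 and (1) give
$$\|H-pF\|\le\ell^C\|A_FH\|+L^{-10}\|H\|.$$
Apply (10) to $\chi p$, where $\chi$ is a cutoff at scale $L$ equal to 1 on a good block. Since $\kappa L=L^\delta$, the terms $\|P_\kappa^\perp(\chi H)\|^2$ sum to at most $L^{-10}\|H\|^2$. On an interval of length $m$, the squared distance from the mean is at most $m$ times the double sum in (10). Using both directions, we obtain
$$\|p\|^2\le CL^{1-2\delta}\big(\|H-pF\|^2+\kappa\|p\|^2+L^{-10}\|H\|^2\big).$$
The middle term is $CL^{-\delta}\|p\|^2$, and it can be absorbed. Since $|F|\le\ell$ on good blocks, it follows that $\|H\|^2\le L^{1+C\delta}\|A_FH\|^2$.

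The min–max principle now gives $\nu_N([0,L^{-1-C\delta}))\le C_\delta L^{-2+4\delta}$. Since $\delta$ is arbitrary, the theorem follows. ∎

## APPENDIX II
## PROOF OF LEMMA 2

*Linear functions.* We first show that $\|\sum h_k\|_2^2\lesssim\sum\|h_k\|_2^2$ when the $h_k$ are linear. Diagonalize the covariance in $t$ and in the four components. The white part, including the seeds, is controlled by the polylogarithmic overlap of the strips.

It remains to prove
$$\Big\|\sum p_k\Big\|_X^2\lesssim\sum\|p_k\|_*^2,\qquad\|p\|_*^2=\|p\|_X^2+\sigma^2\|p\|^2 .$$
Here $p_k$ is a trigonometric polynomial with spectrum in $I_k^+$. The norm $\|\cdot\|$ is taken on the $n$-point grid containing $X$, and $\|\cdot\|_X$ is taken on $X$.

Let $L=\max|I_k^+|$ and fix an integer $a$. If $\sigma^{1/a}/L<2\pi/n$, there are $\lesssim\sigma^{-1/a}$ terms, and Cauchy–Schwarz suffices. Otherwise, choose a multiple $u$ of $2\pi/n$ within a factor 2 below $\sigma^{1/a}/L$. Let $\mathsf T$ be translation by $u$. After demodulating $p_k$, we have $\|(\mathsf T-1)^ap_k\|\le\sigma\|p_k\|$.

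Divide $z^{j+a}$ by $(z-1)^a$. The quotient and remainder have coefficients of total size $O_a(j^a)$, and the remainder has degree less than $a$. So the norm of $p_k$ on the $j$th interval of length $u$ outside $X$ is at most $C_aj^a\|p_k\|_*$.

Convolve the indicator of $[-\alpha-u,\alpha+u]$ with a normalized power of a Fejér kernel. This gives a weight $w\ge0$ of degree at most $1/u$. It is at least $c_a$ on $X$, and at most $C_aj^{-2a-2}$ on the $j$th outside interval. Thus $\sum_xw|p_k|^2\le C_a\|p_k\|_*^2$.

With respect to $w$, each $p_k$ is orthogonal to all but $\lesssim\sigma^{-1/a}$ of the others. Since $a$ is arbitrary, the linear case follows.

*General functions.* Let $\mathcal R=\nabla(-\mathcal L)^{-1/2}$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator. Meyer's inequalities [14] state that $\|\mathcal Rh\|_q\asymp_q\|h\|_q$ for centered Hilbert-valued $h$ and $1<q<\infty$, independently of dimension.

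For centered $h_k$, the vector $\mathcal Rh_k$ depends on the same variables as $h_k$, and its gradient component lies in their linear span. The linear case therefore gives $|\sum\mathcal Rh_k|^2\lesssim\sum|\mathcal Rh_k|^2$ pointwise. Hence
$$\Big\|\sum h_k\Big\|_q^2\lesssim\Big\|\sum|\mathcal Rh_k|^2\Big\|_{q/2}.$$
The triangle inequality gives (2).

For (3), apply the same bound with $q=8,4,2$, each time centering the local variables $|\mathcal Rh_k|^2$. This gives
$$\Big\|\sum h_k\Big\|_8\lesssim\sum_{q=1,2,4,8}m^{1/q}\max\|h_k\|_q ,$$
which implies (3). ∎

## APPENDIX III
## PROOF OF PROPOSITION 1

Only a fixed number of levels is involved, so we discard events of negligible probability throughout. All constructions respect (S1) and (S2) in law.

Call a function *$j$-tame* if, on each level-$j$ block, it is a polynomial of degree $\log^{O(1)}(1/\sigma)$ up to a negligible error. Products of tame functions are tame. So are exponentials of tame phases with bounded oscillation on each block.

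*Level 0.* Matched data give $|F\wedge F'|\le C\|FF^*-F'F'^*\|\prec\sigma$ on $Q^+$. By Lemma 1, $|U'-pU|\prec\sigma\ell_0^C$ on $Q$ for some polynomial $p$.

Independence on sublattices shows that $Q_*$ omits at most $\sqrt{\ell_0}$ points of $Q$. So fitting on $Q_*$ is well conditioned. Since $|U'|=|U|$, the polynomial $|p|^2-1$ is $\prec\sigma\ell_0^C$ on $Q_*$, and hence on $Q$.

Apply (4) and (5) to the two halves $I\times J$ and $I'\times J$ of $Q$, once for $U'$ and once for $pU$. The cosine in (5) averages out by summation by parts. We obtain
$$\Big|\operatorname*{avg}_{s\in I,\,s'\in I',\,t\in J}p(s,t)\overline{p(s',t)}-1\Big|\prec\ell_0^{-1/2}. \tag{11}$$
The same holds vertically. As $p$ is almost unimodular, it is within $\prec\ell_0^{-1/4}$ of a constant, first in mean square and then uniformly.

The series for the logarithm now shows that $\arg p$ is a polynomial of degree $D$, up to a negligible error. Thus $|e^{i\theta_0}-p|\prec\sigma\ell_0^C$. This proves the case $j=0$ and fixes $A_1$.

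Now assume the proposition through level $j$. Let $U,U'$ be matched on $B^+$, where $B$ has level $j+1$. Use common independent seeds at all lower levels. Write
$$Z=Z_j[U],\qquad E=Z-F,\qquad\Delta_0=Z_0-U,\qquad\Delta_i=Z_i-Z_{i-1},$$
and put $d_0=\sigma_1\ell_0^{-1/2}$.

*Step 1: errors at the edge.* A *$j$-probe* is a function $\ell_j^{-1/2}e^{\pm i\alpha s}a_0(s,t)$. Here $a_0$ is $j$-tame, bounded by 1, and supported in $M^2$ consecutive level-$j$ intervals in $s$. We claim that, for a deterministic $j$-probe $a$, for $i\le j$, and for a level-$i$ interval $J$,
$$|\Delta_ia|_J\prec M^Cd_i. \tag{12}$$

First consider an $i$-probe supported on one level-$i$ block. For $i=0$, the pointwise bound suffices. For $i\ge1$ we have $\Delta_i=(e^{i\delta_i}-1)Z_{i-1}$. The multiplier is $(i-1)$-tame and $\prec d_i$. So (4), together with (13) at the preceding level, gives the bound.

The contributions of different level-$i$ blocks are local, and they are centered by (S1). Summing them with (2) proves (12). Expansion in a basis then gives, also for random $j$-probes and level-$j$ intervals $J$,
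$$|Ea|_J\prec\varepsilon:=M^C\sigma_1. \tag{13}$$
The exponent does not accumulate over levels, because the induction uses only $\varepsilon\le1$.

*Step 2: the relative phase is nearly constant.* By (7), $Z_j[U']=wZ$ with $w=e^{i\theta_j}$. Work on the $\Lambda^{r+1}$-fold enlargement of $B$, rounded to level-$j$ blocks. Repeat the argument for (11), using (13) for both copies. After removing a constant phase from $w$, we obtain a lift with
$$|\theta_j|\prec\pi_j:=M^C(\ell_j^{-1/4}+\sqrt{\sigma_1}).$$
So $\theta_{j+1}$ is defined and has the asserted oscillation.

*Step 3: a test that vanishes for smooth phases.* Let $I$ be a horizontal interval in this region, concentric with $B$ and at least $\Lambda$ times as wide. Let $\varphi$ be a cutoff supported in $I$ and equal to 1 on its middle half. Put $\kappa=\sqrt\Lambda/|I|$.

Take a level-$j$ block in the middle half, with row set $J$. Let $\Psi$ be a real polynomial of degree $D$ on this block, bounded by 1 and extended by zero. Define
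$$T(Y,Y')=\frac1{4\ell_j}\,\Im\sum_\pm\big\langle Y(\varphi e^{\pm i(\alpha+\kappa)s}),\ Y'(\Psi e^{\pm i(\alpha+\kappa)s})\big\rangle_J .$$
This test has two properties.

(a) Suppose $\phi$ is a polynomial of degree $D$ on $I\times J$ with $|\phi|\prec\pi_j$. Then the first argument $e^{i\phi}F$ contributes negligibly. Indeed, the Fourier transform of $\varphi e^{i\phi}$ is negligible beyond $\kappa$, and $F$ has no spectrum beyond $\alpha$.

(b) Suppose $h$ is real and $j$-tame. Let $P_\kappa$ be convolution in $s$ with $\sin(\kappa s)/(\pi s)$. Then
$$\Big|T(ihF,F)-\ell_j^{-1}\operatorname*{avg}_{t\in J}\sum_s\big(h-P_\kappa(\varphi h)\big)\Psi\Big|\prec M^C\ell_j^{-1/2}\max|h|. \tag{14}$$

To prove (14), use (4) and the identity
$$2K(u)\cos(\alpha+\kappa)u=\frac{\sin(2\alpha+\kappa)u-\sin\kappa u}{N\sin(\pi u/n)} .$$
Up to a relative error $O(u^2/n^2)$, the right side is the kernel of $4(P_{2\alpha+\kappa}-P_\kappa)$. On each row, $\|P_{2\alpha+\kappa}\Psi-\Psi\|\lesssim1$, since $\Psi$ has polylogarithmic variation.

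*Step 4: the test is small on $Z$.* By (a) and (13), $T(Z,Z)$ equals $T(E,F)$ up to an error $\prec M^C\varepsilon^2$. The noise $U-F$ contributes $\prec M^C\sigma\ell_j^{-1/2}$, by (4).

In $T(\Delta_i,F)$ we may replace $F$ by $U$, at a cost $\prec M^C\varepsilon^2$. The result is an average over $M^{j-i}$ strips. Its terms are local, and they are centered by (S2). By (2) and (12), it is $\prec M^{C-(j-i)/2}d_i$. We use this bound for $i=0$ and for $i\le j-i_0$, where $i_0$ is a large absolute constant.

For the remaining $i$, replace $\Delta_i$ by $i\delta_iF$. Apply the argument for (14) on level-$(i-1)$ blocks. The total error is $\prec M^{Ci_0}\ell_0^{-1/2}d_i$.

The main term pairs $\delta_i$ with $\Psi-\varphi P_\kappa\Psi$. On each level-$i$ block, this function is a polynomial of degree $D$ up to a negligible error. Since $\delta_i$ is orthogonal to such polynomials, the main term is negligible.

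Let $C'$ be any prescribed absolute constant. Choosing $i_0$, then $C_1$, then $b$, we conclude that
$$|T(Z,Z)|+\varepsilon\pi_j\prec M^{-C'}d_{j+1}. \tag{15}$$
The same bound holds for $T(wZ,wZ)$, because $Z_j[U']$ has the law of $Z$.

*Step 5: iteration.* On $I\times J$, write $\theta_j=\phi+h$, where $\phi$ is the row-wise polynomial fit of degree $D$. Suppose $\max|h|\prec e$. Then $w-e^{i\phi}-ih$ is tame and $\prec\pi_je$. By (a) and (13),
$$|T(wZ,wZ)-T(Z,Z)-T(ihF,F)|\prec M^C\pi_j(\varepsilon+e).$$

On each level-$j$ block, $h-P_\kappa(\varphi h)$ is a polynomial of degree $D$ up to a negligible error. Let $\Psi$ run through a basis and use (14) and (15). On the middle third of $I$ we obtain
$$|h-P_\kappa(\varphi h)|\prec d_{j+1}+\ell_0^{-1/5}e .$$

The function $P_\kappa(\varphi h)$ has exponential type $\kappa$. On the concentric interval of length $|I|/\Lambda$, it is therefore a polynomial of degree $D$, up to a negligible error. So shrinking $I$ by the factor $\Lambda$ replaces $e$ by $d_{j+1}+\sigma^{b/5}e$.

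Start with $e=1$ and repeat $r$ times. Then $\theta_j$ is within $\prec d_{j+1}$ of its row-wise fit on $B$. The same holds for columns. Composing the two projections gives $|\delta_{j+1}|\prec d_{j+1}$. ∎

## APPENDIX IV
## PROOF OF PROPOSITION 2

Renumber the levels so that level $j_1$ becomes level 0, and call the block sizes $L_k$. All bounds below are uniform in $k$.

*The procedure.* Suppose each of the $M^2$ children of a block carries an estimate. For adjacent children $Q,Q'$, let $h_{QQ'}$ be the sign of $S$ on their estimates. Rotate the children by unit numbers $z_Q$ that minimize
$$\sum_{Q\sim Q'}|z_Q\bar z_{Q'}h_{QQ'}-1| .$$
Use a fair coin to make the choice of minimizer symmetric under conjugation. Start from the fields $V_Q$ and continue to the top level. Let $\gamma_Q$ be the total rotation applied to $V_Q$.

For the analysis, put $W_0=e^{-i\vartheta_Q}V_Q$ and $W_k=g_kW_{k-1}$. Here $W_k$ is the level-$k$ estimate, rotated on each level-$k$ block so that the average of $g_k$ is real and nonnegative. If this average vanishes, rotate uniformly at random. Then
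$$\gamma_Qe^{i\vartheta_Q}=c\prod_kg_k$$
for a single unit number $c$. The fields $W_k$ are local and respect (S1) and (S2) in law.

For a level-$k$ block, let $\mathcal X$ be the sum, over adjacent children, of $\xi=|\operatorname{sgn}S(W_{k-1},W_{k-1})-1|$. Minimality gives $\sum_{Q\sim Q'}|g_k(Q)-g_k(Q')|\le2\mathcal X$. Joining any two children along a row and a column, we obtain
$$\max|g_k-1|\le C\mathcal X,\qquad\operatorname{avg}|g_k-1|^2\le C\mathcal X^2/M. \tag{16}$$

*The quantities tracked.* A *probe* now means a function $v$ on an interval $I$ of the hierarchy, with $|v|\le|I|^{-1/2}$, in the span of the four functions $e^{\pm i(\alpha\pm\pi/n)s}$. Fix an Auerbach basis of probes on each interval.

For a block $B=I\times J$, let $a_B(Y)^2$ be the sum of $|Yv|_J^2$ over this basis, plus its vertical analogue. By (5), $S$ is a combination of at most 16 inner products of probes, with bounded coefficients.

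Put $E_k=W_k-U$ and
$$\Delta_k'=(g_k-1)U,\qquad\Delta_k''=(g_k-1)E_{k-1},\qquad\Delta_k=\Delta_k'+\Delta_k'',$$
with $\Delta_0'=0$ and $\Delta_0''=E_0$. Taking suprema over both directions, level-$k$ intervals $J$, and probes of level at least $k$, define
$$\varepsilon_k=\sup\big\||E_kv|_J\big\|_2,\qquad\Phi_k=\sup\big\|\langle E_kv,E_kv'\rangle_J-\mathbb E\langle E_kv,E_kv'\rangle_J\big\|_4 .$$
Let $\zeta_k$ be the largest value of $\|\xi\|_4$ over adjacent level-$k$ blocks. We prove by induction that
$$\varepsilon_k\le M^{-50},\qquad\Phi_k,\zeta_k\le\rho_k:=M^{-100-k/8}. \tag{17}$$

At level 0, identity (7), Proposition 1 and (4) give $a_Q(E_0)\prec M^{-200}$. Each $\Delta\in\{\Delta_i',\Delta_i''\}$ is centered by (S1). So (2) gives, for probes and intervals of level at least $i$,
$$\big\||\Delta v|_J\big\|_q\lesssim\max_{B\text{ of level }i}\|a_B(\Delta)\|_q. \tag{18}$$
This proves (17) for $k=0$. Assume (17) below level $k$, and write $\rho=\rho_{k-1}$. Errors of size $M^CL_{k-1}^{-1/4}$ are smaller than $\rho/M$, and we absorb them without comment.

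*Step 1: one merge.* Put $\tau=M^{-10}$. For each child $Q$, let
$$u_Q=a_Q(E_{k-1})\,1\{a_Q(E_{k-1})>\tau\},\qquad\mathcal Y=\sum_Qu_Q .$$
The square $u_Q^2$ is at most twice the deviation of $a_Q(E_{k-1})^2$ from its mean. Hence $\|u_Q\|_8^2\le C\rho$ and $\|u_Q\|_4\le C\rho/\tau$. Since $\xi\le2$, we also have $\|\xi\|_8^2\le2\rho$. Applying (3) in both directions gives
$$\|\mathcal X\|_4\lesssim M^2\rho,\qquad\|\mathcal X\|_8^2+\|\mathcal Y\|_8^2\lesssim M^{1/2}\rho .$$

By (4) and (16), $a_B(\Delta_k')\le C\mathcal X/\sqrt M$, up to an error $\prec M^CL_{k-1}^{-1/4}$. The triangle inequality gives
$$a_B(\Delta_k'')\le\frac CM\sum_Q|g_k(Q)-1|\,a_Q(E_{k-1})\le CM\tau\mathcal X+\frac CM\min(1,\mathcal X)\,\mathcal Y .$$
Consequently,
$$\|a_B(\Delta_k)\|_4\lesssim M^2\rho,\qquad\|a_B(\Delta_k')\|_8^2+\|a_B(\Delta_k'')\|_8^2+\|a_B(\Delta_k'')\|_4\lesssim M^{-1/2}\rho. \tag{19}$$
Summing (18) over all levels gives $\varepsilon_k\le M^{-50}$.

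*Step 2: quadratic fluctuations.* Split a level-$k$ interval $J$ into its $M$ children. By (2), the inner product $\langle E_{k-1}v,E_{k-1}v'\rangle_J$ fluctuates by $\lesssim M^{-1/2}\rho$ in $L^4$.

Let $x$ be the absolute deviation of $|E_{k-1}v|_J^2$ from its mean. Then
$$|\langle E_{k-1}v,\Delta_kv'\rangle_J|\le\varepsilon_{k-1}|\Delta_kv'|_J+x+|\Delta_kv'|_J^2 .$$
Together with (18) and (19), this gives $\Phi_k\lesssim M^{-1/2}\rho$.

*Step 3: the next comparisons.* The mean of $S(W_k,W_k)$ is real by (S2), and it is close to 1. So $\zeta_k$ is bounded by a constant times the $L^4$ fluctuation of
$$S(W_k,W_k)=S(U,U)+S(E_k,E_k)+\sum_{i\le k}\big(S(\Delta_i,U)+S(U,\Delta_i)\big).$$
The first two terms are controlled by (4) and by $\Phi_k$.

For $\Delta\in\{\Delta_i',\Delta_i''\}$, split the rows into level-$i$ strips. By (2), (4) and (18), the corresponding term fluctuates by
$$\lesssim M^{-(k-i)/2}\big(\max_B\|a_B(\Delta)\|_4+L_i^{-1/4}\big).$$
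By (19), these bounds sum to $\lesssim M^{-1/2}\rho$ over all $\Delta_i''$, and over the $\Delta_i'$ with $i\le k-10$.

For the remaining $i$, the multiplier $g_i$ is constant on each of $M^C$ blocks. By (4) and (5), $S(\Delta_i',U)$ equals $\operatorname{avg}(g_i-1)$, up to an error $\prec M^CL_{k-1}^{-1/2}$. Our choice of rotation gives
$$\operatorname{avg}(g_i-1)=-\tfrac12\operatorname{avg}|g_i-1|^2 .$$
So the first-order error cancels. By (16), (2) and Step 1, what remains fluctuates by $\lesssim M^{-(k-i)/2}M^{-1/2}\rho_{i-1}$. The term $S(U,\Delta_i')$ is treated in the same way.

Thus $\Phi_k,\zeta_k\lesssim M^{-1/2}\rho=M^{-3/8}\rho_k$. For small $\sigma$, this closes the induction.

*Conclusion.* Choose a fixed $k$ with $M^2\rho_{k-1}\le\sigma^4$, and let $B$ have level $k$. By (16), the factors $g_i$ with $i>k$ change the product by $\lesssim\sigma^4$ in $L^4$.

Expand $g_1\cdots g_k-1$ as a telescoping sum. Its $i$th term is local at level $i$ and has $L^4$ norm $\lesssim M^2\rho_{i-1}$. By (2), the average of the product over $B$ fluctuates by
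$$\lesssim\sum_{i\le k}M^{2-(k-i)/2}\rho_{i-1}\lesssim\sigma^4 .$$
Its mean $\beta_B$ is real by (S2), and it lies within $M^{-90}$ of 1. ∎
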